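# Sharp error bound exponents for the second order analysis of distributed parabolic control problems with final state constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distributed control of a semilinear heat equation in dimension $d$, with Dirichlet conditions, a Tikhonov term, control bounds and finitely many integral constraints on the final state. Under Robinson-type qualifications, quadratic growth in an $L^\infty$-ball is known to imply quadratic growth in an $L^1$-ball. We show that this fails without qualification, and we locate the transition. Suppose that a violation $r$ of the constraints can be removed by a change of the control of $L^p$-norm $O(r^\theta)$, while staying uniformly close to the nominal control. If
$$\theta>\theta_*(p):=\max\Big\{\frac12,\ \frac{d+2}{p(d+4)}\Big\},$$
then a weak local solution has Lagrange multipliers, the second order necessary condition holds on the whole critical cone, and the two growth properties are equivalent. For every smaller $\theta$, and for $\theta=\theta_*(p)$ when $p\le 2(d+2)/(d+4)$, we construct a problem with polynomial data in which a weak local solution with quadratic growth has no multiplier and is not an $L^1$-local solution.

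**Keywords.** Optimal control, parabolic equations, final state constraints, Hölder error bounds, second order optimality conditions, quadratic growth.

**MSC.** 49K20, 49K27, 90C46.

## 1 Introduction

Second order necessary conditions for PDE control problems with control bounds and finitely many state constraints were first obtained under hypotheses that make the multiplier unique (see [4, 6]). Silva [15] showed, for semilinear parabolic equations, that Robinson's qualification suffices on a cone of strictly critical directions. Wachsmuth [17] reached the whole critical cone under the same qualification, for twice Fréchet differentiable problems.

For problems with a Tikhonov term, [15, Corollary 6.2] draws a further conclusion: quadratic growth in an $L^\infty$-ball implies quadratic growth in an $L^1$-ball. That corollary assumes either Robinson's condition together with the equality of the two cones, or a stronger regularity condition. No qualification is needed in the absence of state constraints (see [15, Remark 6.3], and [1, 7] for related results). This raises the question of how far the qualification can be weakened when state constraints are present.

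We answer it in the scale of Hölder error bounds, for the model problem of [15, Section 6]. In that problem the control enters linearly and acts on the whole domain, and the boundary conditions are of Dirichlet type. Our error bounds require the corrected control to remain in a small $L^\infty$-ball, as it does under Robinson's condition.

The negative result is Theorem 6.1. On every smooth bounded domain we construct a problem for the linear heat equation, with a strictly convex cost and one quadratic constraint, in which the zero control has quadratic growth in an $L^\infty$-ball but is not an $L^1$-local solution. This happens although the constraint satisfies an $L^1$ error bound of order $(d+2)/(d+4)$. The exponent comes from scaling. A unit control on a parabolic cylinder of radius $\rho$ at the final time has $L^1$-norm of order $\rho^{d+2}$, and it changes a quadratic constraint by an amount of order $\rho^{d+4}$.

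Theorems 5.3 and 5.4 show that this example cannot be improved. Let $\sigma=2(d+2)/(d+4)$. If a violation $r$ can be removed by a correction of size $o(r^{1/2})$ in $L^\sigma$, then weak local solutions have multipliers, no-gap second order conditions hold, and the two growth properties coincide. The example admits corrections of size $O(r^{1/2})$ in the same norm. The exponent $\theta_*(p)$ follows for every $p\in[1,\infty]$ (Corollary 6.2). Only the endpoint $\theta=1/2$ for $p>\sigma$ is left open.

Second order conditions under linear error bounds are available in abstract optimization (see [8, 9]), and Hölder error bounds have their own theory (see [11]). Our positive results do not follow from abstract arguments alone, since in finite dimensions even the order $2/3$ does not give the second order condition (Remark 5.5). The gain comes from two properties of the equation. A boundary layer argument shows that singular multipliers have a vanishing adjoint state. A concentration argument then shows that the corresponding combinations of the constraints have negative semidefinite Hessians. We know of no earlier version of Theorem 5.3 even for linear error bounds. On the negative side, the closest phenomenon known to us is the rigidity of abnormal curves in geometric control [5], which also depends on the topology.

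Sections 2 and 3 contain the setting and the basic expansions. Singular multipliers are studied in Section 4, and the optimality conditions are proved in Section 5. Section 6 contains the counterexamples.

## 2 Preliminaries

Let $T>0$ and $d\ge1$, and let $\Omega\subset\mathbb R^d$ be a bounded connected open set with smooth boundary. We set $Q=\,]0,T[\times\Omega$, $\Sigma=\,]0,T[\times\partial\Omega$ and $d_\Omega(x)=\operatorname{dist}(x,\partial\Omega)$. The norms of $L^p(Q)$ and $L^p(\Omega)$ are both written $\|\cdot\|_p$, and $C,c$ denote positive constants that may change from line to line. We use the notation
$$\sigma:=\frac{2(d+2)}{d+4}\in\,]1,2[,\qquad P_\rho(x_0):=\,]T-\rho^2,T[\times B(x_0,\rho).$$

For $c_0,e\in L^\infty(Q)$ consider
$$\partial_tz-\Delta z+c_0z=e\ \text{ in }Q,\qquad z=0\ \text{ on }\Sigma,\qquad z(0)=0.\tag{2.1}$$
Let $|e|_*$ be the norm of $e$ as a linear form on the energy space $L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega))$.

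**Lemma 2.1.** *The solution of (2.1) is continuous on $\overline Q$. With constants depending only on $Q$ and on a bound for $\|c_0\|_\infty$,*
$$\|z\|_2+\|z(T)\|_2\le C|e|_*,\qquad |e|_*\le C\min\{\|e\|_\sigma,\|d_\Omega e\|_2\},\tag{2.2}$$
$$\|z\|_1+\|z(T)\|_1\le C\|e\|_1,\qquad \|z\|_\infty\le C\|e\|_{d+2}.\tag{2.3}$$
*Moreover, $e\mapsto(z,z(T))$ extends to a compact operator from $L^2(Q)$ to $L^2(Q)\times L^2(\Omega)$.*

*Proof.* The first inequality is the energy estimate. The energy space embeds in $L^{2(d+2)/d}(Q)$ (see [12, Chapter II]), and $\sigma$ is the conjugate exponent. Together with Hardy's inequality, this gives the second one. For the other assertions see [12, Chapters III and IV] and [15, Proposition 2.1]. $\square$

**Lemma 2.2.** *Fix $x_0\in\Omega$ and $c_0$. Let $\rho$ be small, let $E\subset P_\rho(x_0)$ satisfy $|E|\ge\frac12|P_\rho(x_0)|$, and let $z$ solve (2.1) with $e=\mathbb 1_E$. Then*
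$$0\le z(T,x)\le C\rho^2\exp(-|x-x_0|/\rho),\qquad \|z(T)\|_2^2\ge c\rho^{d+4}.$$

*Proof.* The pointwise bounds follow by comparison with the heat kernel of $\mathbb R^d$. Take $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on the unit ball, and set $\chi_\rho=\chi((\cdot-x_0)/(R\rho))$ with $R\ge1$. Let $q$ solve the homogeneous adjoint equation of (2.1) with $q(T)=\chi_\rho$. The maximum principle gives $|q-\chi_\rho|\le C(R^{-2}+\rho^2)$ for $t\ge T-\rho^2$. Fix $R$ large. Then $q\ge\frac12$ on $P_\rho(x_0)$ for small $\rho$, so
$$c\rho^{d+2}\le\int_Eq=\int_\Omega z(T)\chi_\rho\le C\rho^{d/2}\|z(T)\|_2.\qquad\square$$

The state $y[u]$ associated with a control $u\in L^\infty(Q)$ solves
$$\partial_ty-\Delta y+\varphi(t,x,y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0.$$
The cost and the constraint map $G=(G^1,\dots,G^m)$ are
$$J(u)=\int_Q\big[\tfrac12u^2+\ell(t,x,y[u])\big]+\int_\Omega\Phi(x,y[u](T)),\qquad G^i(u)=\int_\Omega\Phi^i(x,y[u](T)).$$
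With $m=n_E+n_I$, we set
$$\mathcal K_1=\{u\in L^\infty(Q);\ a\le u\le b\},\qquad\mathcal K_2=\{0\}^{n_E}\times\mathbb R_-^{n_I},\qquad\mathcal K=\mathcal K_1\cap G^{-1}(\mathcal K_2).$$
The problem is
$$\inf J(u)\quad\text{subject to }u\in\mathcal K.\tag{P}$$
The following assumption is in force throughout.

**(H)** We have $y_0\in L^\infty(\Omega)$, $a,b\in L^\infty(Q)$ and $\beta:=\frac12\operatorname{ess\,inf}(b-a)>0$. The functions $\varphi,\ell,\Phi,\Phi^i$ are measurable and $C^2$ in $y$. For $y$ in bounded sets, and uniformly in $(t,x)$, they are bounded together with their first two $y$-derivatives, and their second $y$-derivatives are Lipschitz in $y$. Finally, $y\,\varphi(t,x,y)\ge-C(1+y^2)$.

Under (H) the states are well defined and uniformly bounded for $u\in\mathcal K_1$. The violation of the constraints is measured by $r(u):=\operatorname{dist}(G(u),\mathcal K_2)$.

**Definition 2.3.** Let $\bar u\in\mathcal K$ and $s\in\{1,\infty\}$. Suppose that, for some $\alpha\ge0$,
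$$J(u)\ge J(\bar u)+\tfrac\alpha2\|u-\bar u\|_2^2\quad\text{for all }u\in\mathcal K\text{ with }\|u-\bar u\|_s\text{ small enough}.\tag{2.4}$$
Then $\bar u$ is an *$L^s$-local solution*, also called a *weak local solution* when $s=\infty$. If $\alpha>0$, we say that $\bar u$ has *quadratic growth in the $L^s$ sense*.

**Definition 2.4.** Let $\bar u\in\mathcal K$, $p\in[1,\infty]$ and $\theta>0$.

(i) The error bound $\mathrm{EB}(p,\theta)$ holds at $\bar u$ if for every $\varepsilon>0$ there are $\delta,C>0$ with the following property. For each $u\in\mathcal K_1$ with $\|u-\bar u\|_\infty\le\delta$ there is $\tilde u\in\mathcal K$ such that
$$\|\tilde u-\bar u\|_\infty\le\varepsilon,\qquad\|\tilde u-u\|_p\le C\,r(u)^\theta.$$

(ii) The *square root condition* (SQ) holds at $\bar u$ if the same is true with the last inequality replaced by
$$\|\tilde u-u\|_\sigma\le\varepsilon\,r(u)^{1/2}.$$

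**Lemma 2.5.** *Robinson's qualification implies $\mathrm{EB}(\infty,1)$. If $\theta>\theta_*(p)=\max\{\frac12,\frac\sigma{2p}\}$, then $\mathrm{EB}(p,\theta)$ implies* (SQ).

*Proof.* The first assertion is Robinson's stability theorem in $L^\infty(Q)$; see [3, Theorem 2.87]. For the second, let $e=\tilde u-u$, which is uniformly bounded. We have $\|e\|_\sigma\le C\|e\|_p$ if $p\ge\sigma$, and $\|e\|_\sigma\le C\|e\|_p^{p/\sigma}$ if $p<\sigma$. In both cases $\|e\|_\sigma\le Cr(u)^{\theta'}$ with $\theta'>\frac12$. Since $r(u)\le C\delta$, it suffices to decrease $\delta$. $\square$

## 3 Expansions of the cost and of the constraints

In Sections 3–5 we fix $\bar u\in\mathcal K$ and write $\bar y=y[\bar u]$. A bar over a function means that it is evaluated along $\bar y$. By (2.3), $J$ and $G$ are Lipschitz on $\mathcal K_1$ for the $L^1$-norm. Inactive inequalities therefore play no role near $\bar u$. We discard them, so that $G(\bar u)=0$.

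For $\lambda\in\mathbb R^m$ set $f_\lambda=\lambda\cdot G$ and $\Phi^\lambda=\sum_i\lambda_i\Phi^i$. Let $q_\lambda[u]$ solve
$$-\partial_tq-\Delta q+\varphi_y(t,x,y[u])q=0\ \text{ in }Q,\qquad q=0\ \text{ on }\Sigma,\qquad q(T)=\Phi^\lambda_y(\cdot,y[u](T)).\tag{3.1}$$
We write $q_\lambda=q_\lambda[\bar u]=\sum_i\lambda_iq^i$. The function $q_J$ solves (3.1) at $\bar u$ with right-hand side $\bar\ell_y$ and final value $\bar\Phi_y$. Let $z_v$ solve (2.1) with $c_0=\bar\varphi_y$ and $e=v$. For $v\in L^2(Q)$ define
$$(Av)_i=\int_Qq^iv,\qquad B_i(v)=\int_\Omega\bar\Phi^i_{yy}z_v(T)^2-\int_Qq^i\bar\varphi_{yy}z_v^2,$$
$$J'v=\int_Q(\bar u+q_J)v,\qquad J''(v)=\|v\|_2^2+\int_Q(\bar\ell_{yy}-q_J\bar\varphi_{yy})z_v^2+\int_\Omega\bar\Phi_{yy}z_v(T)^2.$$
The Hessian of the Lagrangian is $\mathcal Q[\lambda](v):=J''(v)+\lambda\cdot B(v)$. By Lemma 2.1, the form $\mathcal Q[\lambda](v)-\|v\|_2^2$ is sequentially weakly continuous on $L^2(Q)$.

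**Lemma 3.1.** *For $u$, $u'$ and $\bar u+v$ in $\mathcal K_1$ we have*
$$\Big|f_\lambda(u')-f_\lambda(u)-\int_Qq_\lambda[u](u'-u)\Big|\le C|\lambda|\,|u'-u|_*^2,\tag{3.2}$$
$$\|q_\lambda[u]-q_\lambda\|_\infty\le C|\lambda|\,\|u-\bar u\|_\infty,\qquad\|y[\bar u+v]-\bar y-z_v\|_\infty\le C\|v\|_\infty^2,\tag{3.3}$$
$$\begin{aligned}G(\bar u+v)&=Av+\tfrac12B(v)+O(\|v\|_{d+2}\|v\|_2^2),\\ J(\bar u+v)&=J(\bar u)+J'v+\tfrac12J''(v)+O(\|v\|_{d+2}\|v\|_2^2).\end{aligned}\tag{3.4}$$

*Proof.* Let $y=y[u]$, $y'=y[u']$ and $\zeta=y'-y$. Then $\zeta$ solves (2.1) with $e=u'-u$ and a uniformly bounded potential. Integration by parts shows that the expression inside the absolute value in (3.2) equals
$$\int_\Omega\big[\Phi^\lambda(y')-\Phi^\lambda(y)-\Phi^\lambda_y(y)\zeta\big](T)-\int_Qq_\lambda[u]\big[\varphi(y')-\varphi(y)-\varphi_y(y)\zeta\big].$$
Since $\|q_\lambda[u]\|_\infty\le C|\lambda|$, estimate (3.2) follows from (2.2). The first bound in (3.3) follows from the maximum principle.

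Now take $u=\bar u$ and $u'=\bar u+v$. The function $\zeta-z_v$ solves (2.1) with a right-hand side bounded by $C\zeta^2$. This gives the second bound in (3.3), and also
$$\|\zeta-z_v\|_2+\|(\zeta-z_v)(T)\|_2\le C\|\zeta\|_\infty\|v\|_2\le C\|v\|_{d+2}\|v\|_2.$$
Expanding the two brackets above to second order yields (3.4) for $G$. The argument for $J$ is the same. $\square$

Let $\mathcal R=\bigcup_{\tau>0}\tau(\mathcal K_1-\bar u)$ be the radial cone, and let $\mathcal K_2^\circ=\mathbb R^{n_E}\times\mathbb R_+^{n_I}$ be the polar of $\mathcal K_2$. The sets of *Lagrange multipliers* and of *singular multipliers* are
$$\Lambda=\{\lambda\in\mathcal K_2^\circ;\ J'v+\lambda\cdot Av\ge0\ \ \forall v\in\mathcal R\},\qquad N=\{\lambda\in\mathcal K_2^\circ;\ \lambda\cdot Av\ge0\ \ \forall v\in\mathcal R\}.$$
Robinson's qualification means that $N=\{0\}$. The *critical cone* is
$$\mathcal C=\{v\in L^2(Q);\ v\ge0\text{ where }\bar u=a,\ \ v\le0\text{ where }\bar u=b,\ \ Av\in\mathcal K_2,\ \ J'v=0\}.$$
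Set $\omega=1$ where $\bar u\le(a+b)/2$ and $\omega=-1$ elsewhere. Then $\bar u+\delta\omega\mathbb 1_E\in\mathcal K_1$ for every measurable set $E$ and every $\delta\in[0,\beta]$.

## 4 Singular multipliers

We use the following unique continuation theorem [14, Theorem 1.1]. Let $O$ be a connected open set, and let $q$, locally in $L^2_tH^2_x$, solve a heat equation with bounded potential in $]0,T[\times O$. If $q$ vanishes in $]0,T[\times O'$ for some nonempty open set $O'\subset O$, then $q\equiv0$.

**Proposition 4.1.** *Assume* (SQ). *Then $q_\lambda=0$ for every $\lambda\in N$.*

*Proof.* By maximal regularity, each $q^i$ belongs to $W^{2,1}_s(]0,T'[\times\Omega)$ for all $T'<T$ and $s<\infty$. Hence $q^i$ and $\nabla q^i$ are continuous on $[0,T[\times\overline\Omega$.

Suppose that $\lambda\in N$ and $q_\lambda\not\equiv0$. If the normal derivative of $q_\lambda$ vanished on $\Sigma$, the extension of $q_\lambda$ by zero would contradict unique continuation, after reversing time. So this derivative is nonzero at some $(t_0,x_0)\in\Sigma$. Let $E_s$ be the set of points in a small fixed neighborhood of $(t_0,x_0)$ at which $s<d_\Omega<2s$. For small $s$,
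$$cs\le|E_s|\le Cs,\qquad\text{and}\qquad|q_\lambda|\ge cs,\quad|q^i|\le Cs\quad\text{on }E_s.$$

Fix $\varepsilon>0$, and let $\delta\le\beta$ be given by (SQ). The constants below do not depend on $\varepsilon$, $\delta$ or $s$. Set $v=\delta\omega\mathbb 1_{E_s}$. Then $|Av|\le C\delta s^2$, and $|v|_*\le C\delta s^{3/2}$ by (2.2). Thus (3.2) gives $r(\bar u+v)\le C\delta s^2$. By (SQ) there is $e$ such that
$$\bar u+v+e\in\mathcal K,\qquad\|e\|_\sigma\le C\varepsilon\delta^{1/2}s.$$
Since $f_\lambda\le0$ on $\mathcal K$, (3.2) and (2.2) imply
$$\int_Qq_\lambda(v+e)\le C|v+e|_*^2\le C\delta^2s^3+C\varepsilon^2\delta s^2.$$

The cone $\mathcal R$ is stable under multiplication by characteristic functions. Since $\lambda\in N$, it follows that $q_\lambda(v+e)\ge0$ almost everywhere. Therefore
$$\int_Qq_\lambda(v+e)\ge cs\int_{E_s}|v+e|\ge c\delta s^2-C\varepsilon\delta^{1/2}s^{3-1/\sigma}.$$
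Divide both estimates by $\delta s^2$ and let $s\downarrow0$. As $\sigma>1$, we obtain $c\le C\varepsilon^2$, which is false for small $\varepsilon$. $\square$

Let $Y=A(L^\infty(Q))$. Under (SQ), Proposition 4.1 gives $N=\mathcal K_2^\circ\cap Y^\perp$. So $N$ is a polyhedral cone, with polar $N^\circ=\mathcal K_2+Y$. Fix a finite set $N_0$ that generates $N$, with $N_0=\{0\}$ if $N=\{0\}$.

**Lemma 4.2.** *Assume* (SQ). *There are $v_1,\dots,v_l\in\mathcal R$ and $C>0$ such that, for every $g\in\mathbb R^m$, some combination $v=\sum_jt_jv_j$ with $t_j\ge0$ satisfies*
$$\sum_jt_j\le C\operatorname{dist}(g,\mathcal K_2),\qquad\operatorname{dist}(g+Av,\mathcal K_2)\le C\max_{\lambda\in N_0}(\lambda\cdot g)_+.$$
*In particular, $g+Av\in\mathcal K_2$ if $g\in N^\circ$.*

*Proof.* Let $L=N^\perp$, which contains $Y$. We claim that the convex cone $D=A(\mathcal R)-(\mathcal K_2\cap L)$ equals $L$. Otherwise some $\nu\in L\setminus\{0\}$ is nonnegative on $D$. Then $\nu\cdot Av\ge0$ on $\mathcal R$, and
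$$\nu\in(\mathcal K_2\cap L)^\circ=\mathcal K_2^\circ+\operatorname{span}N=\mathcal K_2^\circ-N.$$
So $\nu+\lambda\in\mathcal K_2^\circ$ for some $\lambda\in N$, and then $\nu+\lambda\in N$. Hence $\nu\in L\cap\operatorname{span}N=\{0\}$, a contradiction.

Apply the claim to the vectors of a basis of $Y$ and to their opposites. We obtain $v_1,\dots,v_l\in\mathcal R$ such that every $\eta\in Y$ belongs to $Av-\mathcal K_2$ for some $v=\sum_jt_jv_j$ with $t_j\ge0$ and $\sum_jt_j\le C|\eta|$.

Let $g'$ be the projection of $g$ onto $N^\circ$. Then $|g-g'|\le\operatorname{dist}(g,\mathcal K_2)$, and Hoffman's error bound for linear systems [10] gives $|g-g'|\le C\max_{\lambda\in N_0}(\lambda\cdot g)_+$. The linear system $\eta\in Y$, $g'+\eta\in\mathcal K_2$ is consistent. By Hoffman's bound again, it has a solution with
$$|\eta|\le C\operatorname{dist}(g',\mathcal K_2)\le2C\operatorname{dist}(g,\mathcal K_2).$$
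The corresponding $v$ satisfies $g'+Av\in\mathcal K_2$. $\square$

## 5 Second order necessary and sufficient conditions

### 5.1 The Hessian of a singular combination of the constraints

Assume (SQ), let $\lambda\in N$, and set $w_\lambda=\bar\Phi^\lambda_{yy}\in L^\infty(\Omega)$. Since $q_\lambda=0$, we have $\bar\Phi^\lambda_y=0$, $\lambda\cdot Av=0$ and
$$\lambda\cdot B(v)=\int_\Omega w_\lambda z_v(T)^2.$$
The maximum principle in (3.1) gives, for $u\in\mathcal K_1$,
$$\|q_\lambda[u]\|_\infty\le C\|w_\lambda\,(y[u]-\bar y)(T)\|_\infty+C\|y[u]-\bar y\|_\infty^2.\tag{5.1}$$
If moreover $\tilde u\in\mathcal K$, then $f_\lambda(\tilde u)\le0$, so (3.2) and (2.2) yield
$$f_\lambda(u)\le C\|q_\lambda[u]\|_\infty\|\tilde u-u\|_\sigma+C\|\tilde u-u\|_\sigma^2.\tag{5.2}$$

**Proposition 5.1.** *Assume* (SQ). *Then $w_\lambda\le0$ a.e. for every $\lambda\in N$. Consequently, $B(v)\in N^\circ$ for all $v\in L^2(Q)$.*

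*Proof.* *First step: $\lambda\cdot B(v)\le0$ if $v\in\mathcal R$ and $Av\in\mathcal K_2$.* Let $u_\tau=\bar u+\tau v$. Then $r(u_\tau)=O(\tau^2)$, so (SQ) provides $\tilde u_\tau\in\mathcal K$ with $\|\tilde u_\tau-u_\tau\|_\sigma=o(\tau)$. Since $\|q_\lambda[u_\tau]\|_\infty=O(\tau)$, (5.2) gives $f_\lambda(u_\tau)\le o(\tau^2)$. The claim follows from (3.4).

*Second step: localization.* Suppose that $w_\lambda(x_0)>0$ at a Lebesgue point $x_0\in\Omega$. Let $E$ be a subset of $P_\rho(x_0)$, of at least half its measure, on which $\omega$ is constant. Set $v_\rho=\omega\mathbb 1_E\in\mathcal R$. By Lemma 2.2 and the Lebesgue point property,
$$\lambda\cdot B(v_\rho)\ge w_\lambda(x_0)\|z_{v_\rho}(T)\|_2^2-C\rho^4\int_\Omega|w_\lambda-w_\lambda(x_0)|\exp(-2|x-x_0|/\rho)\,dx\ge c\rho^{d+4}$$
for small $\rho$. Lemma 2.2 also gives $\|z_{v_\rho}(T)\|_2\le C\rho^{(d+4)/2}$.

We have $Av_\rho\in Y\subset N^\circ$ and $|Av_\rho|\le C\rho^{d+2}$. By Lemma 4.2 there is $v'_\rho\in\mathcal R$ with $A(v_\rho+v'_\rho)\in\mathcal K_2$ and $\|v'_\rho\|_\infty\le C\rho^{d+2}=o(\rho^{(d+4)/2})$. Hence $\lambda\cdot B(v_\rho+v_\rho')>0$ for small $\rho$, which contradicts the first step. $\square$

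### 5.2 The necessary condition

The expansion (3.4) leaves a violation of order $\tau^3$ along a second order arc, and this is too large for a square root estimate. The next proof reduces it to order $\tau^4$.

**Proposition 5.2.** *Assume* (SQ). *Let $h,k\in\mathcal R$ satisfy $Ah\in\mathcal K_2$ and $Ak+\frac12B(h)\in\mathcal K_2$, and set $u_\tau=\bar u+\tau h+\tau^2k$. Then there are $\tilde u_\tau\in\mathcal K$ such that, as $\tau\downarrow0$,*
$$\|\tilde u_\tau-\bar u\|_\infty\to0,\qquad\|\tilde u_\tau-u_\tau\|_\sigma=o(\tau^2).$$

*Proof.* For small $\tau$ we have $u_\tau\in\mathcal K_1$ by convexity, and $r(u_\tau)=O(\tau^3)$ by (3.4). Let $v_\tau$ be given by Lemma 4.2 for $g=G(u_\tau)$. Then $\|v_\tau\|_\infty=O(\tau^3)$, and $u'_\tau:=u_\tau+v_\tau\in\mathcal K_1$ for small $\tau$, again by convexity. By (3.2) and (3.3),
$$G(u'_\tau)=G(u_\tau)+Av_\tau+O(\tau^4).$$
Since $\lambda\cdot Av_\tau=0$ for $\lambda\in N$, the violation $r_\tau:=r(u_\tau')$ satisfies
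$$r_\tau\le C\max_{\lambda\in N_0}f_\lambda(u'_\tau)_++C\tau^4.\tag{5.3}$$
By (SQ) there are $\varepsilon_\tau\to0$ and $\tilde u_\tau\in\mathcal K$ with $\|\tilde u_\tau-\bar u\|_\infty\le\varepsilon_\tau$ and $\|\tilde u_\tau-u'_\tau\|_\sigma\le\varepsilon_\tau r_\tau^{1/2}$.

Let $\lambda\in N_0$. If $\lambda\cdot B(h)<0$, then $f_\lambda(u'_\tau)<0$ for small $\tau$, by (3.4). Otherwise Proposition 5.1 forces $w_\lambda z_h(T)=0$. In that case (5.1) and (3.3) give $\|q_\lambda[u'_\tau]\|_\infty=O(\tau^2)$, and (5.2) gives
$$f_\lambda(u'_\tau)\le C\varepsilon_\tau\tau^2r_\tau^{1/2}+C\varepsilon_\tau^2r_\tau\le C\varepsilon_\tau(\tau^4+r_\tau).$$
Inserting this in (5.3) and absorbing the term $C\varepsilon_\tau r_\tau$, we find $r_\tau=O(\tau^4)$. Hence $\|\tilde u_\tau-u_\tau\|_\sigma\le\varepsilon_\tau r_\tau^{1/2}+O(\tau^3)=o(\tau^2)$. $\square$

**Theorem 5.3.** *Assume* (SQ), *and let $\bar u$ satisfy (2.4) with $s=\infty$ and some $\alpha\ge0$. Then $\Lambda\neq\emptyset$ and*
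$$\max_{\lambda\in\Lambda}\mathcal Q[\lambda](v)\ge\alpha\|v\|_2^2\qquad\text{for all }v\in\mathcal C.\tag{5.4}$$
*The maximum is attained, although $\Lambda$ may be unbounded.*

*Proof.* We dualize a second order linearized problem, as in [2] and [15, Theorem 5.2]. For $g\in N^\circ$ set
$$V(g)=\inf\{J'k;\ k\in\mathcal R,\ Ak+g\in\mathcal K_2\}.$$

*First step: the primal condition.* Let $h\in\mathcal C\cap\mathcal R$, and let $k$ be admissible for $V(\frac12B(h))$. Take $u_\tau$ and $\tilde u_\tau$ from Proposition 5.2. Since $J$ is Lipschitz in $L^1$,
$$J(\tilde u_\tau)=J(\bar u)+\tau^2\big(J'k+\tfrac12J''(h)\big)+o(\tau^2).$$
Also $\|\tilde u_\tau-u_\tau\|_2^2\le C\|\tilde u_\tau-u_\tau\|_\sigma^\sigma=o(\tau^2)$, so $\|\tilde u_\tau-\bar u\|_2=\tau\|h\|_2+o(\tau)$. From (2.4) and the positive homogeneity of $V$ we obtain
$$J''(h)+V(B(h))\ge\alpha\|h\|_2^2.\tag{5.5}$$
Taking $h=0$ shows that $V(0)=0$.

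*Second step: duality.* By Lemma 4.2, $V<+\infty$ on $N^\circ$. Let $g,g'\in N^\circ$, and let $k$ be admissible for $V(g')$. Applying Lemma 4.2 to $Ak+g\in N^\circ$, we get $v\in\mathcal R$ such that $\|v\|_\infty\le C|g-g'|$ and $k+v$ is admissible for $V(g)$. Thus $V(g)\le V(g')+C|g-g'|$. Since $V(0)=0$, the function $V$ is finite, Lipschitz and sublinear on $N^\circ$. Its infimal convolution with $C|\cdot|$ is a finite sublinear extension to $\mathbb R^m$.

Hence for each $g\in N^\circ$ there is $\lambda\in\mathbb R^m$ such that $\lambda\cdot g=V(g)$ and $\lambda\cdot g'\le V(g')$ on $N^\circ$. Taking $g'=\xi-Ak$ with $\xi\in\mathcal K_2$ and $k\in\mathcal R$, we get $\lambda\cdot\xi\le J'k+\lambda\cdot Ak$. This means that $\lambda\in\Lambda$. Conversely, every $\lambda\in\Lambda$ satisfies $\lambda\cdot g\le V(g)$. So $\Lambda\ne\emptyset$ and, by Proposition 5.1,
$$\max_{\lambda\in\Lambda}\mathcal Q[\lambda](v)=J''(v)+V(B(v))\qquad\text{for all }v\in L^2(Q).$$
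The right-hand side is continuous on $L^2(Q)$. By (5.5), inequality (5.4) holds on the closure of $\mathcal C\cap\mathcal R$.

*Third step: density.* This closure is $\mathcal C$, by the $n$-polyhedricity of boxes [16, 17]. We include a short proof. Let $h\in\mathcal C$ and $Mv=(J'v,Av)$. The sets $S_n=\{a\le\bar u+h/n\le b\}$ increase to $Q$, up to a null set. The finite-dimensional spaces
$$W_n=\{M(\chi h);\ \chi\in L^\infty(Q),\ \chi=0\text{ outside }S_n\}$$
increase, so they are constant from some index $n_0$ on. The vectors $M(\mathbb 1_{Q\setminus S_n}h)$ then belong to $W_{n_0}$ and tend to zero. They can therefore be written as $M(\chi_nh)$, with $\chi_n=0$ outside $S_{n_0}$ and $\|\chi_n\|_\infty\to0$. For large $n$, the function $h_n=(\mathbb 1_{S_n}+\chi_n)h$ belongs to $\mathcal R$ and satisfies $Mh_n=Mh$. Finally, $h_n\to h$ in $L^2(Q)$. $\square$

### 5.3 Characterization of quadratic growth

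**Theorem 5.4.** *Assume* (SQ) *at $\bar u\in\mathcal K$. The following are equivalent:*

(i) *$\bar u$ has quadratic growth in the $L^\infty$ sense.*

(ii) *$\Lambda\ne\emptyset$, and for each $v\in\mathcal C\setminus\{0\}$ there is $\lambda\in\Lambda$ with $\mathcal Q[\lambda](v)>0$.*

(iii) *$\bar u$ has quadratic growth in the $L^1$ sense.*

*Proof.* Clearly (iii) implies (i), and (i) implies (ii) by Theorem 5.3. The remaining implication needs no qualification. We follow the argument of [15, Theorems 5.8 and 6.1].

If (iii) fails, there are $u_n\in\mathcal K\setminus\{\bar u\}$ converging to $\bar u$ in $L^1(Q)$, hence in $L^{d+2}(Q)$, such that $J(u_n)\le J(\bar u)+\tau_n^2/n$, where $\tau_n=\|u_n-\bar u\|_2$. Along a subsequence, $h_n=(u_n-\bar u)/\tau_n$ converges weakly in $L^2(Q)$ to some $h$. This limit satisfies the sign conditions in $\mathcal C$, and (3.4) gives $Ah\in\mathcal K_2$ and $J'h\le0$. For $\lambda\in\Lambda$ we have $J'h\ge-\lambda\cdot Ah\ge0$. Thus $h\in\mathcal C$.

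For every $\lambda\in\Lambda$,
$$\tau_n^2/n\ge J(u_n)-J(\bar u)+f_\lambda(u_n)\ge\tfrac12\tau_n^2\big(\mathcal Q[\lambda](h_n)+o(1)\big).$$
In the limit, $\mathcal Q[\lambda](h)\le\|h\|_2^2-1\le0$. By (ii), $h=0$, and the first of these inequalities becomes $0\le-1$. $\square$

**Remark 5.5.** Theorem 5.3 has no counterpart for general smooth programs. Consider the minimization of $\xi_2-\frac12\xi_1^2$ over $\xi\in[0,1]^2$, subject to $\xi_1^3-\xi_1\xi_2\le0$. The origin is a solution. An error bound of order $2/3$ holds, because $(\xi_1^2-\xi_2)_+^{3/2}\le\xi_1(\xi_1^2-\xi_2)_+$. Yet the Hessian of every Lagrangian equals $-1$ in the critical direction $(1,0)$. The cross term $\xi_1\xi_2$ is the kind of term that Proposition 5.1 excludes.

## 6 Sharpness of the exponents

In this section $\varphi=\ell=0$ and $y_0=0$, and there is a single constraint, which is an inequality. For $\zeta\in L^\infty(\Omega)$, let $\pi[\zeta]$ solve the backward heat equation with Dirichlet conditions and final value $\zeta$. Then $\int_\Omega\zeta\,y[u](T)=\int_Q\pi[\zeta]u$.

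Choose distinct points $x_1,x_2\in\Omega$, an integer $n\ge2$, and an affine function $g$ with $g(x_1)=-1$ and $g(x_2)=1$. Set
$$\psi(x)=|x-x_1|^2|x-x_2|^{2n}.$$
For $\kappa>0$ consider
$$\begin{gathered}\inf\ J(u)=\frac12\int_Qu^2+\int_\Omega g\,y[u](T)\\ \text{subject to}\quad0\le u\le1,\qquad G(u)=\int_\Omega\big[\psi\,y[u](T)-\kappa\,y[u](T)^2\big]\le0.\end{gathered}\tag{6.1}$$
The cost can be lowered by acting near $(T,x_1)$, which violates the constraint. The violation can be compensated, at a price, by acting near $(T,x_2)$. This exchange is unprofitable at small amplitudes. At amplitude one, the action near $(T,x_1)$ is feasible by itself.

**Theorem 6.1.** *For all $d$, $\Omega$, $T$ and $n\ge2$ there is $\kappa>0$ such that the control $\bar u=0$ of problem (6.1) has the following properties.*

(i) *It is not an $L^1$-local solution, and it has no Lagrange multiplier.*

(ii) *There is $\varepsilon>0$ such that $J(u)\ge J(0)+\frac12\|u\|_2^2$ for all feasible $u$ with $\|u\|_\infty\le\varepsilon$.*

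(iii) *It satisfies $\mathrm{EB}(p,\frac\sigma{2p})$ for every $p\in[1,\infty[$. For $p=\sigma$, the constant $C$ can be taken independent of $\varepsilon$.*

(iv) *It satisfies $\mathrm{EB}(\infty,\frac{2n-2}{4n+d})$.*

*Proof.* Let $q=\pi[\psi]\ge0$, so that
$$G(u)=\int_Qqu-\kappa\|y[u](T)\|_2^2.$$
Both $q$ and $\pi[g]$ are continuous on $[0,T]\times\Omega$. Since $\psi\ge0$, the function $q$ is bounded above by the convolution of $\psi$ with the heat kernel of $\mathbb R^d$ at time $T-t$. Hence, for small $\rho$,
$$q\le C\rho^2\ \text{ on }P_\rho(x_1),\qquad q\le C\rho^{2n}\ \text{ on }P_\rho(x_2).\tag{6.2}$$

*First step: proof of* (i). Let $u_\rho=\mathbb 1_{P_\rho(x_1)}$. By (6.2) and Lemma 2.2, $G(u_\rho)\le(C-c\kappa)\rho^{d+4}$. We fix $\kappa=C/c$, so that $u_\rho$ is feasible for small $\rho$. As $\rho\downarrow0$ we have $\|u_\rho\|_1\to0$ and
$$J(u_\rho)=|P_\rho(x_1)|\big(\tfrac12-1+o(1)\big)<0=J(0).$$
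A multiplier $\lambda$ would satisfy $\pi[g]+\lambda q\ge0$ a.e. in $Q$. But this function tends to $-1$ at $(T,x_1)$.

*Second step: lower bounds for $q$.* Fix $R\in\,]0,\sqrt T[$ so small that the closed balls $\overline B(x_i,R)$ are disjoint and contained in $\Omega$, and that $\pi[g]\ge\frac12$ on $P_R(x_2)$. Set
$$O_1=P_R(x_1),\qquad O_2=P_R(x_2),\qquad O_3=Q\setminus(O_1\cup O_2),$$
and let $\Gamma$ be the closure of $(\partial O_1\cup\partial O_2)\cap Q$. By the strong maximum principle, $q>0$ on $[0,T]\times\Omega$ except at $(T,x_1)$ and $(T,x_2)$. So $q\ge c$ on $\Gamma$. We claim that
$$q\ge cH\ \text{ in }O_1,\qquad q\ge c\,\pi[1]\ \text{ in }O_3,\tag{6.3}$$
where $H(t,x)=|x-x_1|^2+2d(T-t)$.

The function $H$ solves the backward heat equation. The first inequality holds on the part of $\partial O_1$ lying in $\Gamma$ or in $\{t=T\}$, so it holds in $O_1$ by the maximum principle.

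For the second, take a smooth function $\chi$ with $0\le\chi\le1$, compactly supported in the two open balls and equal to $1$ near $x_1$ and $x_2$. Then $1\le\chi+C\psi$ in $\Omega$, so $\pi[1]\le\pi[\chi]+Cq$. The function $\pi[\chi]$ is continuous on $\overline Q$ and at most $1$. It vanishes on $\overline\Sigma$, and also at $t=T$ outside the balls. Since $q\ge c$ on $\Gamma$, the maximum principle gives $\pi[\chi]\le Cq$ in $O_3$. This proves (6.3).

*Third step: proof of* (ii). Let $u$ be feasible with $\|u\|_\infty\le\varepsilon$. The constants below do not depend on $\varepsilon$. Set $\gamma=2/(d+2)$, so that $2/\sigma=1+\gamma$, and define
$$u_i=u\mathbb 1_{O_i},\qquad z_i=y[u_i](T),\qquad m_1=\int_Qu_1,\qquad m_2=\int_Qu_2,\qquad m_3=\int_Q\pi[1]u_3.$$
By (2.2) and the maximum principle,
$$\|z_i\|_2^2\le C\|u_i\|_\sigma^2\le C\varepsilon^{1-\gamma}m_i^{1+\gamma}\quad(i=1,2),\qquad\|z_3\|_2^2\le\|z_3\|_\infty\|z_3\|_1\le T\varepsilon m_3.$$

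The set $\{H<s\}$ has measure at most $C_0s^{1/\gamma}$. For $s=(m_1/(2C_0\varepsilon))^\gamma$, it therefore carries at most half of the mass of $u_1$. By (6.3),
$$\int_Qqu\ge c\,\varepsilon^{-\gamma}m_1^{1+\gamma}+c\,m_3.$$
Feasibility gives $\int_Qqu\le3\kappa\sum_i\|z_i\|_2^2$. Consequently,
$$\varepsilon^{-\gamma}m_1^{1+\gamma}+m_3\le C\varepsilon\big(\varepsilon^{-\gamma}m_1^{1+\gamma}+m_3\big)+C\varepsilon^{1-\gamma}m_2^{1+\gamma}.$$
For small $\varepsilon$ the first term on the right is absorbed by the left-hand side. Using $m_2\le|Q|\varepsilon$, we obtain
$$m_1\le C\varepsilon^{1/(1+\gamma)}m_2,\qquad m_3\le C\varepsilon m_2.$$
Since $|\pi[g]|\le C\pi[1]\le C$, it follows that, for small $\varepsilon$,
$$J(u)-\tfrac12\|u\|_2^2=\int_Q\pi[g]u\ge\tfrac12m_2-C(m_1+m_3)\ge0.$$

*Fourth step: proof of* (iii) *and* (iv). Let $u\ge0$ and $e=\eta\mathbb 1_{P_\rho(x_2)}$, with $\eta>0$ and $\rho$ small. Both states $y[u]$ and $y[e]$ are nonnegative. By (6.2) and Lemma 2.2,
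$$G(u+e)\le G(u)+C\eta\rho^{d+2+2n}-2c_1\eta^2\rho^{d+4}$$
for some $c_1>0$. Hence there is $C_1$ such that
$$G(u+e)\le G(u)-c_1\eta^2\rho^{d+4}\qquad\text{whenever }\eta\ge C_1\rho^{2n-2}.\tag{6.4}$$

Now let $\varepsilon\le1$ and $0\le u\le\delta\le\varepsilon/2$. We may assume that $r:=r(u)=G(u)>0$. Note that $r\le C\delta$.

For (iii), take $\eta=\varepsilon/2$ and define $\rho$ by $c_1\eta^2\rho^{d+4}=r$. If $\delta$ is small, then (6.4) applies. So $\tilde u=u+e$ is feasible, $\|\tilde u\|_\infty\le\varepsilon$, and
$$\|e\|_p\le C\eta\rho^{(d+2)/p}\le C\eta^{1-\sigma/p}\,r^{\sigma/(2p)}.$$
For $p=\sigma$ the factor containing $\eta$ disappears.

For (iv), take $\eta=C_1\rho^{2n-2}$ and define $\rho$ by $c_1C_1^2\rho^{4n+d}=r$. If $\delta$ is small, then $\eta\le\varepsilon/2$, the control $u+e$ is feasible by (6.4), and $\|e\|_\infty=Cr^{(2n-2)/(4n+d)}$. $\square$

By (iii), the factor $\varepsilon$ in front of $r(u)^{1/2}$ in (SQ) cannot be replaced by a constant in Theorems 5.3 and 5.4. For Hölder error bounds we obtain the following.

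**Corollary 6.2.** *Fix $d$, $\Omega$, $T$, $p\in[1,\infty]$ and $\theta>0$. Consider the following two statements about all problems* (P) *satisfying* (H) *and all $\bar u\in\mathcal K$ satisfying $\mathrm{EB}(p,\theta)$.*

(a) *If $\bar u$ is a weak local solution, then it has a Lagrange multiplier and (5.4) holds with $\alpha=0$.*

(b) *If $\bar u$ has quadratic growth in the $L^\infty$ sense, then it has quadratic growth in the $L^1$ sense.*

*Both statements are true if $\theta>\theta_*(p)$. Both are false if $\theta<\theta_*(p)$, and also if $\theta=\theta_*(p)$ and $p\le\sigma$. In particular, for $p=1$ each of them holds if and only if $\theta>(d+2)/(d+4)$.*

*Proof.* The positive part follows from Lemma 2.5 and Theorems 5.3 and 5.4. For the negative part, note that $\mathrm{EB}(p,\theta)$ persists when $p$ or $\theta$ is decreased. If $p\le\sigma$, use Theorem 6.1(iii). If $p>\sigma$, use Theorem 6.1(iv) with $n$ large. $\square$

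In problem (6.1) a control bound is active and no multiplier exists. The next example shows that, once the error bound is dropped, neither feature is needed for the equivalence to fail.

**Proposition 6.3.** *For all $d$, $\Omega$ and $T$ there is a problem* (P) *with $C^\infty$ data, $a=-1$, $b=1$ and one constraint, for which $\bar u=0$ has a Lagrange multiplier and has quadratic growth in the $L^\infty$ sense, but is not an $L^1$-local solution.*

*Proof.* Let $e_1>0$ be a first Dirichlet eigenfunction of $-\Delta$, with eigenvalue $\mu$. Set $h=(1+\mu t)e_1$, so that $y[h]=te_1$. Take $J(u)=\frac12\|u\|_2^2-\kappa\|y[u](T)\|_2^2$, with $\kappa$ so large that $J(h)<0$. Since $J'=0$ at $\bar u=0$, zero will be a multiplier.

Fix $x_0\in\Omega$ and a nonnegative $\chi\in C_c^\infty(]-1,1[\times B(0,1))$ with $\chi(0,\cdot)\not\equiv0$ and $|\partial_t\chi|+|\Delta\chi|\le\frac12$. For $\rho=2^{-j}$ with $j$ large, set
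$$u_\rho=\rho h+(\partial_t-\Delta)\Big[\rho^2\chi\Big(\frac{T-t}{\rho^2},\frac{x-x_0}\rho\Big)\Big].$$
Then $|u_\rho|\le1$ and $\|u_\rho-\rho h\|_2=o(\rho)$. Hence $u_\rho\to0$ in $L^1(Q)$ and $J(u_\rho)<0$. The final state is
$$\zeta_\rho=\rho Te_1+\rho^2\chi_\rho,\qquad\text{where }\chi_\rho=\chi(0,(\cdot-x_0)/\rho),$$
and it satisfies $\rho T\le\zeta_\rho/e_1\le\frac32\rho T$.

The union of the graphs over $\overline\Omega$ of $0$ and of these functions $\zeta_\rho$ is compact. It is therefore the zero set of a smooth function $F\ge0$. We impose the constraint $\int_\Omega F(x,y[u](T))\le0$. Each $u_\rho$ is feasible, so $0$ is not an $L^1$-local solution.

If $u$ is feasible, the continuous function $y[u](T)/e_1$ takes its values in the union of $\{0\}$ and the disjoint intervals $[\rho T,\frac32\rho T]$. Since $\Omega$ is connected, $y[u](T)$ is either $0$ or one of the $\zeta_\rho$.

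Suppose that $y[u](T)=\zeta_\rho$, and let $\xi=\Delta^2\chi_\rho$. The Dirichlet heat semigroup is analytic on $L^1(\Omega)$ (see [13]), so
$$\|\pi[\xi](t)\|_1\le C\min\{\rho^{d-4},\rho^d(T-t)^{-2}\}.$$
Therefore
$$c\rho^{d-2}=\rho^2\|\Delta\chi_\rho\|_2^2\le\int_\Omega\xi\zeta_\rho=\int_Q\pi[\xi]u\le C\rho^{d-2}\|u\|_\infty.$$
So $\|u\|_\infty$ is bounded below independently of $\rho$. Every feasible control that is small in $L^\infty(Q)$ thus has $y[u](T)=0$ and $J(u)=\frac12\|u\|_2^2$. $\square$

**Remark 6.4.** The positive results use the form of (P) in an essential way. In the more general class of [15, Section 2], no $L^1$ error bound of order $\theta<1$ guarantees a multiplier. Take a ball $B_0$ centered at $x_0$ with closure in $\Omega$, a number $\nu>0$, and the equation
$$\partial_ty-\Delta y=|x-x_0|^\nu\mathbb 1_{B_0}u,$$
with zero initial and boundary data. Impose $0\le u\le1$ and $\int_\Omega y(T)\le0$. The feasible controls are those that vanish on $]0,T[\times B_0$. The choice $\tilde u=u\mathbb 1_{\Omega\setminus B_0}$ gives $\mathrm{EB}(1,\frac d{d+\nu})$ at zero. The zero control minimizes $\frac12\|u-\mathbb 1_{B_0}\|_2^2$ over the feasible set. However, a multiplier $\lambda$ would satisfy $\lambda|x-x_0|^\nu\pi[1]\ge1$ on $]0,T[\times B_0$, which is impossible.
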